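# Convergence and Divergence of the Kikuchi Approximation as the Regions Grow

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalized belief propagation (GBP) searches for the minimum of the Kikuchi free energy. We ask whether this global minimum becomes exact when the regions are all the translates of a growing shape. With square regions it converges to the true free energy per site for every translation-invariant finite-range 2D model, hard constraints included. In particular, it recovers the capacity of every 2D runlength-limited constraint. In three or more dimensions, the estimated log-partition function per site tends to infinity for every convex shape and every such model of positive capacity. For strictly positive translation-invariant models in dimension $d\geqslant2$, we classify all lattice polytopes. Convergence holds exactly for polygons whose normals miss an open quadrant in every lattice basis. For all other lattice polytopes, the error per site at scale $k$ has order $k^{d-1}$.**

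## I. Introduction

The partition function $Z$ of a grid model determines its free energy and, for a constrained code, its capacity. Kikuchi's cluster variation method [2] approximates $Z$ by a number $Z_{\mathcal R}$, obtained by optimizing over beliefs on a family $\mathcal R$ of overlapping regions. GBP [3] is the associated message-passing algorithm.

Sabato and Molkaraie [4] applied GBP to 2D and 3D runlength-limited constraints and obtained very accurate capacity estimates. Seeking an explanation, Chan, Jafari Siavoshani, Jaggi, Kashyap, and Vontobel [1] studied $2\times2$ regions. They derived $Z\geqslant Z_{\mathcal R}$ for homogeneous binary pairwise models on grids of size at most $5\times5$ or of width three, in analogy with Ruozzi's theorem for the Bethe approximation [5]. Such an inequality gives the sign of the error but not its size.

The usual way to seek a smaller error is to enlarge the regions (see [10], [11] for recent numerical work). Whether this leads to the exact answer is a question that goes back to Kikuchi and Brush [6]. The closest rigorous result is due to Schlijper [7], who proved monotone convergence of a specially chosen hierarchy for translation-invariant interactions; see also [8]. Yedidia *et al.* [3] showed that the Kikuchi entropy of $2\times2$ regions is maximized by uniform beliefs, and that this fails for some other region graphs. To our knowledge, convergence has not been settled for the standard choice of all translates of a square or a cube.

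We settle it here. Consider a translation-invariant finite-range model of positive capacity on $\mathbb Z^d$. Let $\pi$ be its log-partition function per site, and let $\pi_k$ be the Kikuchi estimate from cubes of side $k$. Then (see Section III)

$$\lim_{k\to\infty}\pi_k=\begin{cases}\pi,&d=2,\\ +\infty,&d\geqslant3.\end{cases}$$

No assumption on temperature, attractiveness, or correlation decay is needed. For $d\geqslant3$, no other convex shape avoids the divergence. For $d=2$ the shape matters: squares and lattice triangles converge, whereas diamonds diverge on every strictly positive model.

The proofs have two parts.

- For convergence, we expand all region entropies by the chain rule. The terms belonging to one site lie along a path, and with suitable orderings their signed sum is at most a single conditional entropy. Conditional entropies of this kind are a familiar source of capacity bounds [9].
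- For divergence, we use error-correcting codes to build beliefs whose entropy on $m$ sites is essentially $\min(m,M)$. The counting numbers amplify the kink at $M$.

Two ideas come from commutative algebra. The quadrant condition is the Peeva–Sturmfels criterion for a lattice ideal of codimension two to be Cohen–Macaulay [13]. The square case was suggested by known restrictions on mixed differences of bigraded Hilbert functions [15]. Neither result is needed in the proofs.

Section II fixes notation, Section III states the results, Section IV proves them, and Section V discusses their scope.

## II. Region-Based Approximations and GBP

Let $V\subset\mathbb Z^d$, $d\geqslant2$, be a box, and let $\mathcal X$ be a finite alphabet with $|\mathcal X|\geqslant2$. A *model* is a product $f(\boldsymbol x)=\prod_a f_a(\boldsymbol x_a)$ on $\mathcal X^V$ with $Z\triangleq\sum_{\boldsymbol x}f(\boldsymbol x)>0$. The scope of each $f_a$ has diameter at most $r$ in the maximum norm, and each site lies in at most $\Delta$ scopes. All values of $f_a$ lie in $\{0\}\cup[e^{-\beta},e^\beta]$.

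The model is *positive* if no $f_a$ vanishes. A symbol $0$ is *safe* if $f_a(\boldsymbol 0)>0$ for all $a$ and replacing arguments by $0$ never turns a positive value into zero. In a positive model every symbol is safe.

A *homogeneous* model places a fixed finite list of local functions at all possible positions in $V_n=\{1,\dots,n\}^d$. Let $\Omega_n$ be the number of configurations of positive weight. By subadditivity, the limits

$$\pi\triangleq\lim_n n^{-d}\log Z(V_n),\qquad h\triangleq\lim_n n^{-d}\log\Omega_n$$

exist. We call $h$ the *capacity*. A constraint given by finitely many forbidden patterns, such as a runlength-limited constraint, is a homogeneous model with $\pi=h$.

Fix a convex body $P\subset\mathbb R^d$ and put $K\triangleq kP\cap\mathbb Z^d$. A set *fits* if it is contained in $K+t$ for some $t\in\mathbb Z^d$. We take the integer $k$ large enough that every scope fits.

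**Definition 1 (Kikuchi approximation):** The *large regions* are the sets $(K+t)\cap V$. The family $\mathcal R$ consists of all their nonempty intersections, with counting numbers $c_R=1-\sum_{S\supsetneq R}c_S$.

*Beliefs* $b$ are distributions on the large regions that agree on overlaps. Every fitting set $A$ then has a well-defined entropy $H(A)$, namely that of the marginal on $A\cap V$. Put

$$H_{\mathcal R}(b)\triangleq\sum_{R\in\mathcal R}c_RH(R),\qquad -F_{\mathcal R}(b)\triangleq\sum_a\mathbb E_b\log f_a+H_{\mathcal R}(b),$$

and $\log Z_{\mathcal R}\triangleq-\min_bF_{\mathcal R}(b)$. □

The choice $P=[0,1]^2$, $k=1$ gives the region graph of [1]. A fixed point $b$ of GBP yields the estimate $Z_{\mathcal R,\mathrm{GBP}}=e^{-F_{\mathcal R}(b)}\leqslant Z_{\mathcal R}$.

For a homogeneous model, let $\underline\pi_k$ and $\overline\pi_k$ be the lower and upper limits of $n^{-d}\log Z_{\mathcal R}$ as $n\to\infty$. The classical cluster variation method allows only translation-invariant beliefs. Its estimate $\pi_k^{\rm inv}$ is the supremum of $-\lim_n n^{-d}F_{\mathcal R}$ over these, so $\pi_k^{\rm inv}\leqslant\underline\pi_k\leqslant\overline\pi_k$.

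Unless stated otherwise, positive constants $c,C$ depend only on $P,|\mathcal X|,r,\Delta,\beta$.

## III. Approximation Ratio

We begin with the cumulant form of the Kikuchi entropy (cf. [12]). A *counting family* is a locally finite list of fitting sets $R$, with integer weights $c_R$, such that $\sum_{R\supseteq A}c_R=1$ for every nonempty fitting $A\subseteq V$. The family $\mathcal R$ is one, by the definition of $c_R$ at the smallest region containing $A$. For a set function $\Phi$, put $\hat\Phi(A)\triangleq\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\Phi(A')$.

**Lemma 1:** For every counting family,

$$\sum_Rc_RH(R)=\sum_{A\subseteq V,\ A\text{ fits}}\hat H(A)=H_{\mathcal R}.\tag{1}$$

Suppose the beliefs are marginals of a distribution under which the parts of a partition of $V$ are independent. Then only sets $A$ inside one part contribute to (1). If every part also fits, $H_{\mathcal R}$ is the true entropy.

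*Proof:* Substitute $H(R)=\sum_{A\subseteq R\cap V}\hat H(A)$ and exchange the sums. Under independence $H$ is additive over the parts, so $\hat H$ vanishes on sets that meet two parts. ∎

A *lattice polytope* is a full-dimensional convex polytope with integer vertices. We write $\mathcal N$ for its set of primitive integer outward facet normals.

**Definition 2:** A lattice polygon is *tame* if there is no basis $u,v$ of $\mathbb Z^2$ for which the points $(\langle\nu,u\rangle,\langle\nu,v\rangle)$, $\nu\in\mathcal N$, meet all four open quadrants. □

Triangles are tame. So are polygons with sides parallel to $(1,0)$, $(0,1)$, or $(1,1)$, because two integer vectors in adjacent open quadrants have determinant at least $2$ in absolute value. The diamond $|y_1|+|y_2|\leqslant1$ is not tame.

**Theorem 2:** Let $P$ be a tame polygon.

(a) For all large $k$, every model with a safe symbol, homogeneous or not, satisfies
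$$\big|\log(Z/Z_{\mathcal R})\big|\leqslant C|V|/k.$$

(b) For every homogeneous model, with or without a safe symbol, $\underline\pi_k\to\pi$ and $\overline\pi_k\to\pi$.

(c) For $P=[0,1]^2$ the order $1/k$ in (a) is optimal, already for zero-field Ising models with couplings in $\{0,\pm\beta\}$ and a sufficiently large fixed $\beta$.

**Theorem 3:** Let $P$ be a lattice polygon that is not tame, or any lattice polytope of dimension $d\geqslant3$. For every positive homogeneous model and all large $k$,
$$ck^{d-1}\leqslant\pi_k^{\rm inv}\leqslant\underline\pi_k\leqslant\overline\pi_k\leqslant Ck^{d-1}.$$

**Theorem 4:** Let $d\geqslant3$ and let $P$ be any convex body. For every homogeneous model with $h>0$, $\underline\pi_k\to\infty$.

**Corollary 5:** Fix a positive homogeneous model and a lattice polytope $P$ in dimension $d\geqslant2$. Each of $\pi_k^{\rm inv}$, $\underline\pi_k$, and $\overline\pi_k$ converges to $\pi$ if and only if $P$ is a tame polygon.

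## IV. Proofs of Theorems 2–4

### A. Tools

Cut $\mathbb Z^d$ into cubes of side $\ell$, and call their intersections with $V$ *blocks*. The *frame* $\Gamma$ consists of the sites of $V$ within distance $r$ of a cube other than their own. By averaging over shifts of the cubes, we may assume $|\Gamma|\leqslant2dr|V|/\ell$. Every scope lies in one block or in $\Gamma$, so the blocks are independent given $\boldsymbol x_\Gamma$.

**Claim 6:** If cubes of side $\ell$ fit, then $\log Z_{\mathcal R}\geqslant\log Z-|\Gamma|\log|\mathcal X|$.

*Proof:* Pin $\boldsymbol x_\Gamma$ to its most likely value. The pinned model has partition function $Z'\geqslant Z|\mathcal X|^{-|\Gamma|}$. By Lemma 1, its marginals satisfy $-F_{\mathcal R}=\log Z'$. ∎

Now let $P$ be a lattice polygon. Call a basis $\{p,q\}$ of $\mathbb Z^2$ *active* if there are $\nu,\nu'\in\mathcal N$ with

$$\langle\nu,p\rangle<0<\langle\nu,q\rangle,\qquad\langle\nu',q\rangle<0<\langle\nu',p\rangle.$$

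Thus $P$ is tame exactly when $\{p,q\}$ and $\{p,-q\}$ are never both active.

The closed cone spanned by a fixed basis contains only finitely many active bases. Indeed, $\langle\nu,q\rangle p-\langle\nu,p\rangle q=\pm(\nu_2,-\nu_1)$ has positive integer coefficients, which bounds $p$ and $q$ within the cone.

**Claim 7:** A tame polygon has a lattice basis $u,v$ such that, with $\nu_1=\langle\nu,u\rangle$ and $\nu_2=\langle\nu,v\rangle$:

(i) every normal with $\nu_1+\nu_2>0$ has $\nu_1,\nu_2\geqslant0$;

(ii) the normals miss the open positive quadrant or the open negative quadrant.

*Proof:* Start with a basis such that $\{p,-q\}$ is inactive. If $\{p,p+q\}$ or $\{p+q,q\}$ is active, make it the new $\{p,q\}$. Tameness keeps $\{p,-q\}$ inactive. The new bases are distinct, active, and in the initial cone, so the process stops.

Put $(p_1,p_2,p_3)=(p,q,-p-q)$. Then $\{p_j,-p_l\}$ is inactive for all $j\ne l$. Let $S_j^+$ (respectively $S_j^-$) be the set of normals having positive (respectively negative) inner product with both $p_l$, $l\ne j$. For each $j$, one of $S_j^\pm$ is empty. Two of these three empty sets carry the same sign. After relabeling, and negating all $p_j$ if necessary, $S_1^-=S_2^-=\emptyset$. This is (i) for $u=p_1$, $v=p_2$, and the case $j=3$ is (ii). ∎

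Use these coordinates, and put $\mathcal N^+=\{\nu\in\mathcal N:\nu_1+\nu_2>0\}$. This set is nonempty since $P$ is bounded. For $Q\subset\mathbb Z^2$ define

$$\begin{aligned}Q_\circ&=Q\cap(Q-u-v),\\ Q^u&=Q\cap(Q+u),& Q^u_\circ&=Q^u\cap(Q-v),\\ Q^v&=Q\cap(Q+v),& Q^v_\circ&=Q^v\cap(Q-u).\end{aligned}$$

**Claim 8:** Let $Q=\{y\in\mathbb Z^2:\langle\nu,y\rangle\leqslant\mu_\nu\text{ for all }\nu\in\mathcal N\}$ be nonempty. Then the *rim* $Q\setminus Q_\circ$ is a path $y_0,\dots,y_m$ with steps $u$ and $-v$. The set $Q^u\setminus Q^u_\circ$ consists of the right endpoints of its horizontal steps. The set $Q^v\setminus Q^v_\circ$ consists of the upper endpoints of its vertical steps.

*Proof:* Let $D\subset\mathbb R^2$ be defined by the inequalities with $\nu\in\mathcal N^+$. By (i), $D$ is closed under decreasing either coordinate. Each lattice diagonal parallel to $u+v$ has a last point in $D$. The last points on successive diagonals differ by $u$ or $-v$, so they form an infinite staircase. Adding $u+v$ preserves all inequalities outside $\mathcal N^+$. Hence the rim is the part of the staircase lying in $Q$, and it is nonempty.

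For $\nu\notin\mathcal N^+$, the increments of $\langle\nu,\cdot\rangle$ along the staircase are $\nu_1$ and $-\nu_2$. This function is therefore monotone unless $\nu_1,\nu_2<0$. In that case (ii) gives $\mathcal N^+\subseteq\{(1,0),(0,1)\}$. All horizontal steps then precede all vertical ones, so the function first decreases and then increases. Thus each inequality selects an interval of the staircase, and the rim is a path.

Finally, $z\in Q^u\setminus Q^u_\circ$ means that $z\in Q$ and $z-u$ is on the rim. Then $z+v\notin D$, so $z$ is also on the rim. The vertical case is symmetric. ∎

### B. Motivating Examples: Squares and Cubes

For squares, $\mathcal R$ has four types of rectangle with nonzero counting number. With translation-invariant beliefs, the Kikuchi entropy per site of $m\times m$ regions is

$$H_{m,m}-H_{m-1,m}-H_{m,m-1}+H_{m-1,m-1}.$$

This is the conditional entropy of a column of height $m$, minus that of a column of height $m-1$. The chain rule gives $m$ positive terms and $m-1$ negative terms. Each negative term dominates both neighboring positive terms, since it conditions on less. Pairing terms outward from the middle leaves one conditional entropy, in which the site sees a large piece of a half-plane.

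For cubes, the entropy per site is a third mixed difference. Suppose each region $R$ has entropy $\min(|R|,M)$ bits, with $M=m(m-1)^2$. The value is then

$$M-3M+3M-(m-1)^3=(m-1)^2$$

bits per site. The proofs below extend these two calculations.

### C. The Planar Entropy Inequality

**Lemma 9:** Let $P$ be tame. There is $c>0$ such that, for large $k$ and $\ell=\lfloor ck\rfloor$, squares of side $\ell$ fit and all beliefs satisfy
$$H_{\mathcal R}\leqslant\sum_{\text{blocks }B}H(B).$$

*Proof:* We work in the coordinates of Claim 7, which change distances by a bounded factor.

*1) A counting family.* Give weight $+1$ to all translates of $K,K^u_\circ,K^v_\circ$ and weight $-1$ to all translates of $K_\circ,K^u,K^v$. For a nonempty fitting set $A$, apply Claim 8 to $Q=\{y:A+y\subseteq K\}$. The total weight of the translates containing $A$ is

$$|Q\setminus Q_\circ|-|Q^u\setminus Q^u_\circ|-|Q^v\setminus Q^v_\circ|=1.$$

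So this is a counting family.

*2) The chain rule.* Let $D$ and $y_0,\dots,y_m$ be as in Claim 8 for $Q=K$. Let $\gamma$ and $\gamma'$ be the unit-speed paths $0\to u\to u+v$ and $0\to v\to u+v$. For $y\in K$ define the exit time

$$\theta(y)=\max\{s\in[0,2]:y+\gamma(s)\in D\},$$

and define $\theta'$ in the same way from $\gamma'$. Then $K_\circ=\{\theta=2\}$. Moreover,

$$\begin{aligned}\psi^u(z)&\triangleq\min(\theta'(z),1)=\theta(z-u)-1&&(z\in K^u),\\ \psi^v(z)&\triangleq\min(\theta(z),1)=\theta'(z-v)-1&&(z\in K^v),\end{aligned}\tag{2}$$

with $K^u_\circ=\{\psi^u=1\}$ and $K^v_\circ=\{\psi^v=1\}$.

For a function $\psi$ on a set $S$ and a point $y\in S$, put

$$W(S,\psi,y)=\{z-y:z\in S,\ (\psi(z),z)>(\psi(y),y)\},$$

where the comparison is lexicographic. Let $W_j=W(K,\theta,y_j)$ and $W'_j=W(K,\theta',y_j)$. If the step from $y_{j-1}$ to $y_j$ is horizontal, let $E_j=W(K^u,\psi^u,y_j)$. If it is vertical, let $E_j=W(K^v,\psi^v,y_{j-1})$. In both cases the value of $\psi$ at the base point is less than $1$, so the two expressions in (2) give

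$$E_j\subseteq W_{j-1}\cap W'_j.\tag{3}$$

Write $\eta_i(W)$ for the conditional entropy of site $i$ given the sites of $(i+W)\cap V$. It decreases as $W$ grows. Expand each translate of $H(K)-H(K_\circ)$, $H(K^u)-H(K^u_\circ)$, and $H(K^v)-H(K^v_\circ)$ by the chain rule in the above orders. Lemma 1 gives

$$H_{\mathcal R}=\sum_{i\in V}\Big[\sum_{j=0}^m\eta_i(W_j)-\sum_{j=1}^m\eta_i(E_j)\Big].\tag{4}$$

*3) Comparing the two orders.* Let $\nu^*\in\mathcal N^+$ make the smallest angle with $(1,0)$, and put $\tau=(\nu_2^*,-\nu_1^*)$. Then $\langle\nu,\tau\rangle\leqslant0$ for all $\nu\in\mathcal N^+$, so $D+\mathbb R_{\geqslant0}\tau\subseteq D$.

Let $\sigma(y)$ be the slack of $y$ in the inequality for $\nu^*$, and put $\sigma_0=\nu_1^*+\nu_2^*$. Each diagonal has exactly one lattice point with $0\leqslant\sigma<\sigma_0$. Choose such a point within bounded distance of the midpoint of the side of $kP$ with normal $\nu^*$. All other inequalities have slack of order $k$ there, so it is a rim point $y_{j^*}$.

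The corresponding points on later diagonals lie within bounded distance of $y_{j^*}+\mathbb R_{\geqslant0}\tau$. The other inequalities of $\mathcal N^+$ therefore keep slack at least of order $k$ at these points. Consequently, for $j\geqslant j^*$, we have $0\leqslant\sigma(y_j)<\sigma_0$, and both exit times of $y_j$ are determined by $\nu^*$ alone.

For $0\leqslant\sigma<\sigma_0$, let $s(\sigma)$ be the last time at which $\langle\nu^*,\gamma\rangle\leqslant\sigma$, and define $s'(\sigma)$ likewise for $\gamma'$. Both functions are continuous and strictly increasing. Since $\gamma$ follows the bottom and right sides of the unit square, $\gamma(s(\sigma))-\gamma'(s'(\sigma))$ is a nonnegative multiple of $\tau$. Hence, for every $z\in K$,

$$\theta'(z)\geqslant s'(\sigma)\ \Longrightarrow\ \theta(z)\geqslant s(\sigma).$$

Let $j\geqslant j^*$. Taking $\sigma=\sigma(y_j)$ shows that $\theta'(z)\geqslant\theta'(y_j)$ implies $\theta(z)\geqslant\theta(y_j)$. Taking $\sigma$ slightly larger gives the same implication with strict inequalities. Therefore

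$$W'_j\subseteq W_j\qquad(j\geqslant j^*).\tag{5}$$

*4) Cancellation.* By (3) and (5), $\eta_i(E_j)\geqslant\eta_i(W_{j-1})$ for $j\leqslant j^*$, and $\eta_i(E_j)\geqslant\eta_i(W_j)$ for $j>j^*$. The bracket in (4) is thus at most $\eta_i(W_{j^*})$.

In a ball of radius proportional to $k$ around $y_{j^*}$, only the inequality for $\nu^*$ matters. There $\theta$ equals $s(\sigma)$ if $\sigma<\sigma_0$, and $2$ otherwise. So $W_{j^*}$ contains every $z$ of norm at most $c'k$ with $(-\langle\nu^*,z\rangle,z)>(0,0)$.

This condition defines a translation-invariant total order on $\mathbb Z^2$, in which $i+z$ precedes $i$. For small enough $c$, the set $i+W_{j^*}$ contains all predecessors of $i$ in its block. The chain rule now gives $\sum_{i\in B}\eta_i(W_{j^*})\leqslant H(B)$. ∎

### D. Proof of Theorem 2

Take $\ell=\lfloor ck\rfloor$ as in Lemma 9. Claim 6 gives the lower bounds in (a) and (b).

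Let $Z_B$ be the partition function of the local functions with scope inside the block $B$. At most $\Delta|\Gamma|$ local functions belong to no block. Lemma 9 and the Gibbs variational principle in each block give

$$\log Z_{\mathcal R}\leqslant\sum_B\log Z_B+\beta\Delta|\Gamma|.\tag{6}$$

*Part (a).* Take a configuration of positive weight in each block, and overwrite $\Gamma$ with the safe symbol. The result has positive weight in the full model. This map is at most $|\mathcal X|^{|\Gamma|}$-to-one and affects at most $\Delta|\Gamma|$ local functions. Hence $\prod_BZ_B\leqslant Z(|\mathcal X|e^{2\beta\Delta})^{|\Gamma|}$, and (a) follows from (6).

*Part (b).* Letting $n\to\infty$ in (6) gives $\overline\pi_k\leqslant\ell^{-2}\log Z(V_\ell)+O(1/\ell)$. The right side tends to $\pi$.

*Part (c).* Let $L=4k$ and $V=V_{3L}$, and let $O=V\setminus\{L+1,\dots,2L\}^2$ be a square ring. Let $f^+$ be the Ising model with coupling $\beta$ on the edges inside $O$ and coupling $0$ elsewhere. Obtain $f^-$ by negating the couplings on the *seam*, the $L$ edges from $(i,6k)$ to $(i,6k+1)$ with $i\leqslant L$.

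In $f^-$, every cycle around the hole is frustrated. By planar duality, every configuration has a dual path of $m\geqslant L$ unsatisfied edges from the hole to the outside. The symmetric difference of this path and the seam is a cut. Flipping one side of the cut gives a configuration of $f^+$ that is heavier by $e^{2\beta m}$. For large $\beta$, this Peierls argument yields

$$Z^-\leqslant Z^+\sum_{m\geqslant L}(4L+4)3^me^{-2\beta m}\leqslant e^{-\beta L}Z^+.$$

Apply the construction of Claim 6 to $f^+$ with $\ell=k$, pinning the boundary sites of $O$ as well. The resulting beliefs satisfy $-F_{\mathcal R}\geqslant\log Z^+-C_0k$, with $C_0$ independent of $\beta$.

Multiply all spins of $O$ by one uniform random sign. This preserves the energy. Every rectangle with sides in $\{k,k+1\}$ that meets $O$ contains a pinned site of $O$, so its entropy grows by exactly $\log2$. The number of $m_1\times m_2$ rectangles meeting $O$ is

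$$(3L+m_1-1)(3L+m_2-1)-(L-m_1+1)(L-m_2+1).$$

Its mixed difference is zero, so $H_{\mathcal R}$ is unchanged.

Finally, in each large region containing a seam edge, flip the spins of $O$ above the seam. An overlap with a region containing no seam edge meets $O$ on only one side of the seam. By sign symmetry, the beliefs remain consistent. Their free energy for $f^-$ equals the previous free energy for $f^+$. Thus $\log(Z^-_{\mathcal R}/Z^-)\geqslant(4\beta-C_0)k$, while $|V|=144k^2$. ∎

### E. Proof of Theorem 3

Write $P=\{y:\langle\nu,y\rangle\leqslant\lambda_\nu,\ \nu\in\mathcal N\}$. For $\alpha\in\mathbb Z^{\mathcal N}$ put

$$R_\alpha=\{y\in\mathbb Z^d:\langle\nu,y\rangle\leqslant k\lambda_\nu-\alpha_\nu\text{ for all }\nu\},\qquad w(\alpha)=\sum_\nu\omega_\nu\alpha_\nu.$$

Here $\omega_\nu>0$ is the volume of the facet with normal $\nu$, relative to the lattice in its hyperplane. Let $\mathbb L=\{(\langle\nu,t\rangle)_\nu:t\in\mathbb Z^d\}$. Adding an element of $\mathbb L$ to $\alpha$ translates $R_\alpha$. It preserves $w$, by Minkowski's relation $\sum_\nu\omega_\nu\nu=0$.

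For fixed $\alpha\geqslant0$, the set $R_\alpha$ arises from $K$ by removing $\alpha_\nu$ lattice layers at each facet. Hence

$$|R_\alpha|=|K|-w(\alpha)k^{d-1}+O(k^{d-2}).\tag{7}$$

**Claim 10:** Let $P$ be as in Theorem 3. There are finitely many vectors $\alpha^j\geqslant0$, integers $c_j$ with $\sum_jc_j=0$, and a number $s>0$, all independent of $k$, with two properties. The translates of the $R_{\alpha^j}$, weighted by $c_j$, form a counting family. Also, with $w_j=w(\alpha^j)$,

$$G(s)\triangleq\sum_jc_j\max(w_j,s)<0.$$

*Proof for $d\geqslant3$:* We use the lattice module of [14]. Let $U=\mathbb L+\mathbb Z_{\geqslant0}^{\mathcal N}$ and

$$c(\alpha)=\sum_{I\subseteq\mathcal N}(-1)^{|I|}\,\mathbf 1_U(\alpha-e_I),$$

where $e_I$ is the indicator vector of $I$. This function is $\mathbb L$-periodic and supported in $U$.

It is nonzero on only finitely many cosets of $\mathbb L$. To see this, regard the vector space with basis $U/\mathbb L$ as a cyclic module over $\mathbb Q[z_\nu:\nu\in\mathcal N]$, where $z_\nu$ adds $e_\nu$. Then $c(\alpha)$ is the Euler characteristic of its Koszul complex in degree $\alpha+\mathbb L$. The Koszul homology is finitely generated and annihilated by every $z_\nu$ [18, Ch. 17], hence finite-dimensional. Choose representatives $\alpha^j\geqslant0$ of these cosets and put $c_j=c(\alpha^j)$.

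Since $w\geqslant0$ on $U$, only finitely many points of $U$ lie below a given vector $\mu$. Telescoping gives $\sum_{\alpha\leqslant\mu}c(\alpha)=\mathbf 1_U(\mu)$. For a nonempty finite set $A$, take $\mu_\nu=k\lambda_\nu-\max_{y\in A}\langle\nu,y\rangle$. Then $A\subseteq R_\alpha$ if and only if $\alpha\leqslant\mu$, and $A$ fits if and only if $\mu\in U$. So we have a counting family.

The group $\mathbb Z^{\mathcal N}/\mathbb L$ has rank $|\mathcal N|-d$, so $O((1+\rho)^{|\mathcal N|-d})$ cosets in $U$ have $w\leqslant\rho$. As $\varepsilon\downarrow0$,

$$\sum_jc_je^{-\varepsilon w_j}=\prod_\nu(1-e^{-\varepsilon\omega_\nu})\sum_{\alpha\in U/\mathbb L}e^{-\varepsilon w(\alpha)}=O(\varepsilon^d).$$

Since $d\geqslant3$, it follows that $\sum c_j=\sum c_jw_j=\sum c_jw_j^2=0$. With $\bar w=\max_jw_j$,

$$\int_0^{\bar w}G(s)\,ds=\tfrac12\sum_jc_j(w_j^2+\bar w^2)=0.$$

The only coset in $U$ with $w=0$ is $\mathbb L$, and $c(0)=1$. Hence $G(s)=s>0$ for small $s>0$, and $G$ must be negative somewhere.

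*Proof for a polygon that is not tame:* Choose $u,v$ with both $\{u,v\}$ and $\{u,-v\}$ active. For a nonempty finite $T\subset\mathbb Z^2$, write $[T]=\bigcap_{t\in T}(K+t)$. This is $R_\alpha$ with $\alpha_\nu=-\min_{t\in T}\langle\nu,t\rangle$, and it depends only on the convex hull of $T$.

By inclusion–exclusion, the sets $[T]$ with weights $(-1)^{|T|-1}$ form a counting family. The terms with a given hull cancel unless all its lattice points are vertices (cf. [16]). Such a hull has at most four vertices, by parity. By Pick's formula it is a point, a primitive segment, a triangle of area $1/2$, or a parallelogram of area $1$.

Let $\mathcal S$ be the set of bases $\{p,q\}$ lying in the cone spanned by $u,v$ or in the cone spanned by $u,-v$. Every basis can be moved into $\mathcal S$ by changing signs. Every primitive vector interior to one of the cones equals $p+q$ for exactly one member of $\mathcal S$ (the Stern–Brocot construction [17, Sec. 4.5]). Up to translation, the counting family is therefore

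$$\begin{aligned}&[0]-[0,u]-[0,v]+[0,u,v,u+v]\\&+\sum_{\{p,q\}\in\mathcal S}\big([0,p,p+q]+[0,q,p+q]-[0,p+q]-[0,p,q,p+q]\big).\end{aligned}\tag{8}$$

The unit square occurs twice in the sum, which the first line corrects.

If no normal has $\langle\nu,p\rangle<0<\langle\nu,q\rangle$, then $p$ can be deleted from both lists containing it, and the summand cancels. The same holds with $p,q$ exchanged. Only the finitely many active bases remain.

For an active basis, the four values of $w$ in the summand are $w_0+\delta$, $w_0+\delta'$, $w_0$, and $w_0+\delta+\delta'$, with $\delta,\delta'>0$. This is because adding $p$ and adding $q$ affect disjoint nonempty sets of normals. By convexity of $\max(\cdot,s)$, the summand contributes at most $0$ to $G(s)$.

Take $s=w_\square-\varepsilon$, where $w_\square$ is the value of $w$ for the unit square and $\varepsilon>0$ is small. The first line of (8) contributes $\varepsilon$. The bases $\{u,v\}$ and $\{u,-v\}$ contribute $-\varepsilon$ each. Thus $G(s)\leqslant-\varepsilon$. ∎

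We now construct the beliefs. Put $M=|K|-\lfloor sk^{d-1}\rfloor$, and take an integer $\Lambda=O(k)$ larger than the diameter of $K$. Draw independent uniform vectors $\xi_i\in\mathbb F_2^M$ for $i\in(\mathbb Z/\Lambda\mathbb Z)^d$. Given these vectors, define a stationary process by

$$X_i=\langle\xi_{i+S},\zeta\rangle,$$

where $S\in(\mathbb Z/\Lambda\mathbb Z)^d$ and $\zeta\in\mathbb F_2^M$ are independent and uniform. Identify $\mathbb F_2$ with two symbols of $\mathcal X$.

A uniform binary $m\times M$ matrix has expected rank at least $\min(m,M)-1$. Indeed, for $m\leqslant M$ its left kernel has expected size at most $2$, and Jensen's inequality applies. The other case follows by transposition.

For $R\subseteq K$, the mean of $H(X_R\mid S)$ over $\xi$ is therefore $\min(|R|,M)\log2+O(1)$. Also $0\leqslant H(X_R)-H(X_R\mid S)\leqslant d\log\Lambda$. By (7) and Claim 10, some choice of $\xi$ has Kikuchi entropy per site

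$$\sum_jc_jH(R_{\alpha^j})\geqslant|G(s)|\,k^{d-1}\log2-O(k^{d-2}+\log k).$$

The model is positive, so the energy term is at least $-\beta\Delta$ per site. This proves the lower bound.

For arbitrary beliefs, $\sum_jc_j=0$ and (7) give

$$\sum_jc_jH(R_{\alpha^j}+t)=\sum_jc_j\big(H(R_{\alpha^j}+t)-H(K+t)\big)\leqslant Ck^{d-1}.$$

Summing over $t$ proves the upper bound. ∎

### F. Proof of Theorem 4

We first find one finite configuration of points whose entropy is overcounted by an arbitrarily large factor. Put $\phi_M(I)=\min(|I|,M)$.

**Claim 11:** Let $d\geqslant3$ and $g>0$. There are a box $Y\subset\mathbb Z^d$ and positive integers $k_0$ and $M\leqslant|Y|$ such that

$$\sum_{I\in\Sigma}\hat\phi_M(I)\geqslant g|Y|,$$

where $\Sigma$ consists of the nonempty subsets of $Y$ contained in a real translate of $k_0P$.

*Proof:* Let $\kappa$ be the largest size of a member of $\Sigma$, and let $N_j$ be the number of members of size $j$. For a function $\phi$ of the set size, put $\mathcal L(\phi)=\sum_{I\in\Sigma}\hat\phi(I)$. This linear functional maps $m\mapsto\binom mj$ to $N_j$.

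Suppose $\mathcal L(\phi_M)<g|Y|$ for all $1\leqslant M<\kappa$. Then $G_M\triangleq\mathcal L\big((m-M)_+\big)=|Y|-\mathcal L(\phi_M)\geqslant-g|Y|$. Classifying $j$-subsets of $\{1,\dots,m\}$ by their second largest element gives $\binom mj=\sum_{M\geqslant1}\binom{M-1}{j-2}(m-M)_+$. Hence, for $2\leqslant j\leqslant\kappa$,

$$N_j=\sum_{M=1}^{\kappa-1}\binom{M-1}{j-2}G_M\leqslant\binom{\kappa-2}{j-2}\sum_{M=1}^{\kappa-1}\big(G_M+g|Y|\big)\leqslant\binom{\kappa-2}{j-2}\big(N_2+g\kappa|Y|\big).\tag{9}$$

We now bound $N_j$ from below. Let $K_0=k_0P\cap\mathbb Z^d$, and take $Y$ so large that it contains at least $|Y|/2$ lattice translates of $K_0$. Apply the Cauchy–Schwarz inequality to the number of these translates containing a given $j$-set. This gives

$$N_j\geqslant\frac{|Y|}2\binom{|K_0|}j\Big/\sum_{z\in\mathbb Z^d}\Big(\frac{|K_0\cap(K_0+z)|}{|K_0|}\Big)^j.$$

Fix $j$ and let $k_0\to\infty$. Then $\kappa\sim|K_0|\sim k_0^d\operatorname{vol}P$. The denominator is asymptotic to $k_0^d\int\chi(t)^j\,dt$, where $\chi(t)=\operatorname{vol}(P\cap(P+t))/\operatorname{vol}P$.

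In passing from $P$ to $P\cap(P+t)$, each chord parallel to $t$ loses the smaller of $|t|$ and its own length. Since $P$ is bounded and contains a ball, $\chi(t)\leqslant e^{-c|t|}$, and the integral is $O(j^{-d})$. For large $k_0$ we obtain

$$N_j\geqslant c\,j^d\binom\kappa j\frac{|Y|}\kappa,\qquad N_2\leqslant C\kappa|Y|,$$

with $c,C$ independent of $j$. Substitution in (9) gives $c\,j^{d-2}/2\leqslant C+g$. This is false if $j$ was chosen large enough. ∎

Fix $g$, and take $Y,k_0,M$ from Claim 11. We pack copies of this configuration into the model.

*1) Most blocks can store a large symbol.* Put $\delta=h/(8|Y|)$. Choose $\ell$ so large that $\Omega_\ell\leqslant e^{(h+\delta)\ell^d}$ and $2dr\log|\mathcal X|/\ell<\delta$. Require also that there be a finite field $\mathbb F$ with $|\mathbb F|\geqslant|Y|$ and

$$h\ell^d/4\leqslant\log|\mathbb F|\leqslant h\ell^d/2.$$

Pin the frame and the incomplete blocks of $V_n$ to the pattern with the most extensions of positive weight. The complete blocks $B$ can then be filled independently, each in $m_B\leqslant\Omega_\ell$ ways. For large $n$, the average of $\log m_B$ is at least $(h-\delta)\ell^d$. So the fraction of blocks with $m_B<|\mathbb F|$ is at most $4\delta/h=1/(2|Y|)$. Call these blocks *poor*.

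*2) Grouping the blocks.* For a finite set $A$, let $\rho(A)$ be the least $\rho\geqslant0$ such that $A$ lies in a real translate of $\rho P$. Choose $\rho_0>k_0$ smaller than $\rho(I)$ for every nonempty $I\subseteq Y$ outside $\Sigma$. Put $m=\lfloor k/(\ell\rho_0)\rfloor$, and partition the lattice of block indices into translates of $mY$. Call each translate a *group*.

Let a set $A$ of sites in one group meet exactly the blocks indexed by $I\subseteq Y$. Then $\rho(A)=m\ell\rho(I)+O(\ell)$. The set $A$ fits if $\rho(A)\leqslant k-C$, and it does not fit if $\rho(A)>k$. Hence, for all large $k$, $A$ fits if and only if $I\in\Sigma$.

*3) The beliefs.* In each complete group without a poor block, label $|\mathbb F|$ distinct fillings of every block by the elements of $\mathbb F$. Fill the blocks according to a uniform Reed–Solomon codeword of length $|Y|$ and dimension $M$. Do this independently for different groups, and fill all remaining blocks deterministically with permitted fillings. Every resulting configuration has positive weight.

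In a coded group, the blocks indexed by $I$ have joint entropy $\phi_M(I)\log|\mathbb F|$. By Möbius inversion, the sum of $\hat H(A)$ over the sets $A$ meeting exactly those blocks is $\hat\phi_M(I)\log|\mathbb F|$. By Lemma 1, step 2, and Claim 11, each coded group contributes at least $g|Y|\log|\mathbb F|$ to $H_{\mathcal R}$.

There are at least $(\frac12-o(1))n^d/(\ell^d|Y|)$ coded groups as $n\to\infty$. Therefore $\underline\pi_k\geqslant gh/8-\beta\Delta$ for all large $k$. Since $g$ is arbitrary, the theorem follows. ∎

### G. Proof of Corollary 5

By Theorems 2 and 3, it remains to show that $\liminf_k\pi_k^{\rm inv}\geqslant\pi$ for tame $P$. Fix $\ell$. Fill the $\ell\times\ell$ blocks of $\mathbb Z^2$ independently from the Gibbs distribution on $V_\ell$, and apply a uniform shift $S\in(\mathbb Z/\ell\mathbb Z)^2$. The resulting process $X$ is stationary, and $H(R)=H(X_R\mid S)+I(S;X_R)$.

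Once blocks fit, Lemma 1 shows that the terms $H(X_R\mid S)$ contribute exactly the block entropy per site. The term $I(S;X_R)$ is bounded, increasing in $R$, and translation invariant. Each of the six shapes in the proof of Lemma 9 contains arbitrarily large squares as $k\to\infty$, so this term has the same limit for all six. Their weights sum to zero. Hence

$$\liminf_k\pi_k^{\rm inv}\geqslant\ell^{-2}\log Z(V_\ell)-O(1/\ell),$$

and we let $\ell\to\infty$. ∎

## V. Discussion

Theorem 2 shows that enlarging square regions is a sound way to approach the capacity of any 2D constraint with finitely many forbidden patterns. Its upper bounds hold for all beliefs. For tame regions and models with a safe symbol, every GBP fixed point therefore satisfies $Z\geqslant e^{-C|V|/k}Z_{\mathcal R,\mathrm{GBP}}$. This is an approximate form of the inequality of [1], valid on every grid and without log-supermodularity.

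The divergence results concern the global minimum of the free energy. They do not exclude an accurate local minimum that GBP reaches from a good starting point, and they do not contradict the accuracy observed with small regions. They do show that, with large convex regions in three dimensions, a lower Kikuchi free energy is no evidence of a better estimate. Stronger consistency constraints cannot repair this, since the beliefs constructed above are marginals of true distributions.

Two questions remain open. One is to classify planar convex shapes that are not lattice polygons. The other is whether, for positive 2D models with square regions, every GBP fixed point with positive beliefs has vanishing error per site as the regions grow.
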